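# The null space condition and linear-fractional structure in convex composite multi-objective programming

Claude

*Autonomous unpublished manuscript*

This paper studies finite families of smooth maps, on an open subset of a Banach space, that serve as the inner maps of convex composite multi-objective programs. The null space condition of Jeyakumar and Yang is shown to be necessary, as well as sufficient, for the Kuhn–Tucker points of all such programs to be efficient. The families satisfying it are classified near any point around which all subfamilies have constant rank, provided that no division of the family into two groups gives Jacobians whose row spaces meet in exactly one dimension. Near such a point, the null space condition and the absence of non-global locally efficient solutions are each equivalent to the existence of one submersion that makes all the maps linear-fractional. The proviso is exact: every Jacobian that violates it belongs to a family that has both properties and is not of this form. A global classification is obtained on convex domains when the rank is constant and the row spaces always meet in at least two dimensions.

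*Key words:* Convex composite functions, multi-objective problems, null space condition, hidden convexity, fractional programming.

## 1. Introduction

Let $\Omega$ be an open subset of a real Banach space $X$, and let $F=(F_i)_{i\in E}$, $E=\{1,\dots,p\}$, be a family of smooth ($C^\infty$) maps $F_i:\Omega\to\mathbb R^{n_i}$. By a *problem built on* $F$ we mean

$$
\text{(P)}\qquad
\begin{aligned}
&\text{V-minimize}\quad \big(f_1(F_{i_1}(x)),\dots,f_l(F_{i_l}(x))\big)\\
&\text{subject to}\quad x\in\Omega,\quad g_\kappa(F_{j_\kappa}(x))\le 0,\quad \kappa=1,\dots,m,
\end{aligned}
$$

where the outer functions $f_\nu,g_\kappa$ are finite and convex, and the indices may repeat. Such problems are usually nonconvex. We ask for which inner maps local information nevertheless certifies global optimality, in either of two senses.

**(KT)** In every problem built on $F$, every Kuhn–Tucker point is efficient.

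**(LG)** In every problem built on $F$, every locally efficient solution is efficient.

Jeyakumar and Yang [8] derived (KT), and a duality theory, from their *null space condition*.

**(NC)** For all $x,a\in\Omega$ there are $\mu\in X$ and numbers $\alpha_i>0$ such that $F_i(x)-F_i(a)=\alpha_iF_i'(a)\mu$ for all $i\in E$.

They verified it for affine and pseudolinear maps, and for compositions of the latter with submersions. This leaves open how far the condition reaches. Three examples show what is involved.

**Example 1.1.** Call $F$ *fractional* if
$$F_i(x)=\frac{N_i(\psi(x))}{t_i(\psi(x))},\qquad i\in E,\tag{1.1}$$
where $\psi$ is a smooth submersion from $\Omega$ into a finite dimensional space, the maps $N_i$ are affine, and the $t_i$ are real affine functions that are positive on $\psi(\Omega)$. Fractional families have all three properties (Section 2).

**Example 1.2.** On $\mathbb R^3$ let $F_1=(x_1,x_2)$, $F_2=(x_2,x_3)$ and $F_3=(x_3,h(x_1))$, where $h'>0$. Any two of these maps satisfy (NC), whatever $h$ is. All three together do so only when $h$ is affine (Example 4.1).

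**Example 1.3.** Let $F_i:\Omega\subset\mathbb R^3\to\mathbb R^2$ send a point to its image in the $i$th camera. Locating a point from observed images $y_i$ is the vector approximation problem with objectives $\|F_i(x)-y_i\|$. Pinhole cameras form a fractional family. One may ask whether any other smooth camera model is free of false local solutions for all convex error measures.

One integer decides these questions. Let $W_i\subset X^*$ be the row space of $F_i'(a)$, and put $W_I=\sum_{i\in I}W_i$. A *split* is a partition $(I,J)$ of the index set into two nonempty parts, and its *overlap* at $a$ is $\dim(W_I\cap W_J)$. The point $a$ is *regular* if every subfamily has constant rank near $a$. Regular points form an open dense set.

Our main result, Theorem 4.2, is a dichotomy. *If no split has overlap exactly one at a regular point, then near that point each of* (NC), (KT) *and* (LG) *holds if and only if $F$ is fractional. Every Jacobian with a split of overlap one is the Jacobian, at a regular point, of a family that has all three properties and is not fractional.* Theorem 4.1 gives a global version for constant rank and overlaps at least two. In that case the first two derivatives at a single point determine the fractional model, and convex programs characterize the efficient solutions.

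The closest earlier results are of three kinds. First, invexity characterizes Kuhn–Tucker sufficiency for a given problem through the existence of a kernel [5, 10]. Like (NC) and the representation condition of [7], it does not describe the functions that qualify. Second, Levin, Kileel and Boumal [9] characterize the parametrizations that preserve local minima or stationary points for all costs, and [1] gives a normal form for one Polyak–Łojasiewicz function. These results concern a single map, whereas the constraints here come from the interaction of several. Third, our theorem contains the smooth case of the local fundamental theorem of projective geometry (see [14]), which corresponds to two local diffeomorphisms. Hartley and Schaffalitzky [6] prove uniqueness of reconstruction for families already known to be projective, while we have to prove that a projective model exists.

Two ideas are borrowed. Linearization by means of a projective connection is classical in web geometry, see Pirio [13]. Overlap is the connectivity function of matroid theory [11], and our inductive reductions resemble those in [12].

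The paper is arranged as follows. Section 2 derives a second order condition from (KT) or (LG). Section 3 solves this condition at one point by linear algebra. Section 4 integrates the solution and proves the main theorems. Section 5 treats scalarization, additional scalar functions and holomorphic inner maps.

## 2. Efficient solutions and a second order necessary condition

A feasible point $x$ *dominates* a feasible point $a$ if no objective is larger at $x$ and at least one is smaller. The point $a$ is *efficient* if no feasible point dominates it, and *locally efficient* if no nearby one does. It is a *Kuhn–Tucker point* if
$$\sum_\nu\tau_\nu v_\nu F_{i_\nu}'(a)+\sum_\kappa\lambda_\kappa w_\kappa F_{j_\kappa}'(a)=0\tag{2.1}$$
for some $\tau_\nu>0$, some $\lambda_\kappa\ge0$ that vanish on the inactive constraints, and some subgradients $v_\nu,w_\kappa$ of the outer functions. Covectors are written as rows. Each of the three properties passes to subfamilies and to open subsets of $\Omega$.

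**Theorem 2.1.** *The properties* (NC) *and* (KT) *are equivalent.*

**Proof.** Sufficiency is Theorem 3.1 of [8]. Indeed, if $x$ dominates $a$, then (NC) and the subgradient inequalities show that the left side of (2.1) is negative at $\mu$.

Suppose that (NC) fails at $x,a$, and put $\Delta_i=F_i(x)-F_i(a)$. The subspace
$$\{\beta\in\mathbb R^p:(\beta_i\Delta_i)_i\in\operatorname{range}F'(a)\}$$
contains no strictly positive vector. By Stiemke's alternative theorem, its orthogonal complement contains a nonzero nonpositive vector. Such a vector has the form $(\xi_i\Delta_i)_i$ with $\sum\xi_iF_i'(a)=0$. For the objectives $\xi_iF_i$, the point $a$ is a Kuhn–Tucker point dominated by $x$. □

**Lemma 2.1.** *Suppose that for all $x,a\in\Omega$ there is a smooth curve $\gamma$ with $\gamma(0)=a$ such that, for small $s$,*
$$F_i(\gamma(s))=F_i(a)+\rho_i(s)\big(F_i(x)-F_i(a)\big),\qquad \rho_i(0)=0<\rho_i'(0),\quad i\in E.$$
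*Then* (NC), (KT) *and* (LG) *hold. Every fractional family has such curves.*

**Proof.** Differentiation at $s=0$ gives (NC). If $x$ dominates $a$, then by convexity so does $\gamma(s)$ for small $s>0$, which gives (LG). For a fractional family, put $z=\psi(a)$ and $z'=\psi(x)$. Lift $(1-s)z+sz'$ through a local section of $\psi$. Then $\rho_i(s)=s\,t_i(z')/t_i((1-s)z+sz')$. □

Suppose that $F'$ has constant rank $d$ near a point. By the rank theorem, $F$ factors locally through a submersion onto an open subset of $\mathbb R^d$. The resulting *reduced family* has injective derivative and inherits each of the three properties.

**Lemma 2.2.** *Let $\Omega\subset\mathbb R^d$, let $F'(a)$ be injective, and assume* (KT) *or* (LG). *If $\sum_i\xi_iF_i'(a)=0$, then*
$$\sum_i\xi_iF_i''(a)[v,v]=0\quad\text{whenever }\ \xi_iF_i'(a)v=0\ \text{ for all } i.$$

**Proof.** Put $h_i=\xi_i(F_i-F_i(a))$. Every linear dependence among the $h_i'(a)$ is a sum of dependences of minimal support. We may therefore assume that $\xi_i=0$ outside a set $D$ and that, for some $j\in D$, the $h_i'(a)$ with $i\in D\setminus\{j\}$ are independent.

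Complete these $h_i$ to local coordinates by adding components of $F-F(a)$. On the coordinate subspace where they vanish, $h_j$ equals $\sum_ih_i$. So its gradient at the origin is zero, and its Hessian is the quadratic form in question.

Suppose that this form is nonzero. After rescaling $\xi$, either $h_j=s^2$ on a coordinate axis of the subspace, or $h_j=st$ on a coordinate plane of it, up to terms of third order. Minimize $-h_j$, with these one or two coordinates confined to $[-\varepsilon,2\varepsilon]$ and the other coordinates equal to zero. This problem is built on $F$ with affine outer functions. For small $\varepsilon>0$, the corner where the free coordinates equal $-\varepsilon$ is a local minimizer and a Kuhn–Tucker point. The opposite corner has a smaller value, so both (KT) and (LG) fail. □

## 3. Subspaces with overlap at least two

In this section $T$ is a real vector space of dimension $d$. A *system* is a finite family $(W_i)_{i\in E}$ of subspaces whose sum is $T^*$. It is *tight* if $|E|\ge2$ and every split has overlap at least two. We write $r(I)=\dim W_I$, and we write $I+k$ and $I-k$ for adding and removing an index.

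A *relation* is a tuple $q=(q_i)$ with $q_i\in W_i$ and $\sum q_i=0$. The relations form a space $Y$. A system is *restricted* to a subspace of $T$ by restricting its linear forms. An element of $W_k$ is *generic* if it avoids a suitable finite union of proper subspaces.

The *series system* on $E$ has
$$T=\Big\{(v_i)\in(\mathbb R^2)^E:\ \sum v_i=0\Big\},\qquad v_i=(a_i,b_i),\qquad W_i=\operatorname{span}\{a_i,b_i\}.$$
Its restriction to $v_k=0$, with $k$ omitted, is again a series system.

We shall often use the following *gluing principle*. If $C_1,C_2,C_3\subset T^*$ are independent subspaces, then $T=T_0\oplus T_1\oplus T_2\oplus T_3$, where $C_\nu^\perp$ is the sum of the summands other than $T_\nu$. Hence a bilinear form that vanishes on each $C_\nu^\perp$ is zero. Also, linear forms given on two or three of the $C_\nu^\perp$ have a common extension if they agree on the pairwise intersections.

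The first lemma is a variant of Tutte's linking theorem [11].

**Lemma 3.1.** *In a tight system let $j\ne k$ and $\phi\in T^*$. There is a relation $q$ with $q_k\ne0$ such that $C_q:=\operatorname{span}\{q_i:i\ne j,k\}$ meets $U:=W_k+\mathbb R\phi$ only in zero.*

**Proof.** For each $i\ne j,k$ choose $2\dim W_i-1$ vectors in general position in $W_i$. Let $G$ be the disjoint union of these sets. For every $Z\subset G$, each such $W_i$ lies in the span of $Z$ or in the span of $G\setminus Z$. Tightness therefore gives
$$\dim(U+\operatorname{span}Z)+\dim\big(W_j+\operatorname{span}(G\setminus Z)\big)\ge d+2.$$
Edmonds' theorem [4] states that two matroids on $G$, with rank functions $r_1,r_2$, have a common independent set of size $\min_Z\{r_1(Z)+r_2(G\setminus Z)\}$. Apply it to linear independence modulo $U$ and modulo $W_j$. We obtain a subspace $C$, spanned by elements of $G$, with
$$C\cap U=C\cap W_j=0,\qquad \dim C\ge d+2-\dim U-\dim W_j.$$
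Thus $U\cap(W_j+C)$ has dimension at least two, and so contains a nonzero element of $W_k$. This element gives the relation. □

**Lemma 3.2.** *Every tight system is of one of the following types.*

1. *For some $k$, $\dim W_k\ge3$, and the restriction to $\ker\theta$ is tight for generic $\theta\in W_k$.*
2. *For some $k$, $\dim W_k=2$, and $E-k$ is a tight system on $T$.*
3. *For some $k$, $\dim W_k=2$, the family $E-k$ spans $T^*$ and has no split of overlap zero, and its restriction to $\ker\theta$ is tight for generic $\theta\in W_k$.*
4. *It is a series system.*
5. *There are three disjoint pairs of indices with the following properties. If $K$ contains one index from each pair, then the $W_k$, $k\in K$, are independent, and $E\setminus K'$ restricted to $W_{K'}^\perp$ is tight for every $K'\subset K$. Moreover, the eight spaces $W_K$ intersect in zero.*

**Proof.** Suppose that $\dim W_k\ge3$, and let $(I,J)$ be a split with $k\in J$. Restriction to $\ker\theta$ lowers its overlap only if $\theta\in W_I$, and then by one. For generic $\theta$ this means $W_k\subset W_I\cap W_J$, so the overlap was at least three. This is type 1.

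We may now assume that every $W_k$ is a plane, so that $W_k\subset W_{E-k}$. If $|E|=2$ we have type 4, so let $|E|\ge3$.

Fix $k$ and a split $(I,J)$ of $E-k$, of overlap $\delta$. On a generic $\ker\theta$ its overlap is $\delta+e_I+e_J-1$, where $e_I=0$ if $W_k\subset W_I$ and $e_I=1$ otherwise. If $e_I=0$ or $e_J=0$, then $\delta\ge2$ by tightness. So the restricted overlap is at least two unless $\delta=0$ or $W_I\cap W_J=W_k$.

Suppose that $W_I\cap W_J=W_k$, and let $(I',J')$ be any split of $E-k$. Order its parts so that $I\cap I'$ and $J\cap J'$ are nonempty. Submodularity and tightness give
$$
\begin{aligned}
&r(I')+r(J')+r(I+k)+r(J+k)\\
&\quad\ge r(I\cap I')+r\big((J\cup J')+k\big)+r(J\cap J')+r\big((I\cup I')+k\big)\ge2d+4.
\end{aligned}
$$
Since $r(I+k)+r(J+k)=d+2$, the system is of type 2. If neither exception occurs for some $k$, it is of type 3.

It remains to treat the case where every $E-k$ has a split of overlap zero. Let $Q_i\subset Y^*$ be the annihilator of $\{q:q_i=0\}$. It is a plane. With $Q_I=\sum_{i\in I}Q_i$, we have
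$$r(I)=2|I|-\dim Y+\dim Q_{E\setminus I}.\tag{3.1}$$
It follows that a split $(I,J)$ of $E$ has overlap $\dim(Q_I\cap Q_J)$, so the planes $Q_i$ form a tight family. It also follows that every $k$ is *separating*, meaning that $Q_{I+k}\cap Q_{J+k}=Q_k$ for some split $(I,J)$ of $E-k$. Tightness then forces $Q_k\subset Q_I\cap Q_J$.

We claim that a tight family of distinct planes has at least three non-separating members. It certainly has at least three members, so suppose that $k$ separates $(I,J)$. For a split $(I_1,I_2+k)$ of $I+k$, adding $J$ to the second part does not change the intersection of the spans. So $I+k$ is tight. By induction, $I$ has two members that are non-separating in $I+k$.

Suppose that such a member $i$ separated $(I',J')$ in the whole family, with $k\in I'$. If $J'$ meets $I$, then $i$ is separating in $I+k$. Otherwise $Q_i\subset Q_I\cap Q_J=Q_k$. Both are impossible. The same argument applies to $J$, and the claim follows.

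If all the $Q_i$ coincide, then $\dim Y=2$ and we have type 4. Otherwise apply the claim to the distinct planes among them. A plane that occurs only once is still separating in this smaller family, because two copies of another plane cannot lie on opposite sides. Hence three planes occur at least twice. This gives three disjoint pairs with $Q_{k_\nu}=Q_{k'_\nu}$.

For $K'\subset K$ as in type 5, (3.1) gives $r(K')=2|K'|$. It also shows that a split $(I,J)$ of $E\setminus K'$ has overlap $\dim(Q_I\cap Q_J)\ge2$ on $W_{K'}^\perp$.

Finally, suppose that $f\ne0$ lies in every $W_K$. Write $f=f_1+f_2+f_3$ with $f_\nu\in W_{k_\nu}$ and, say, $f_1\ne0$. Comparing with $K=\{k_1',k_2,k_3\}$ gives a relation $q$ supported on $\{k_1,k_1',k_2,k_3\}$ with $q_{k_1}\ne0$. It vanishes at $k_2'$ and $k_3'$, hence at $k_2$ and $k_3$. So it vanishes on one side $I$ of a split separated by $k_1$. Since $Q_{k_1}\subset Q_I$, we get $q_{k_1}=0$, a contradiction. □

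All inductions below are on $d+|E|$.

**Lemma 3.3.** *In a tight system let $0\ne f\in T^*$. Let $B$ be a quadratic form that vanishes on $\bigcap_i\ker q_i$ whenever $f=\sum q_i$ with $q_i\in W_i$. Then $B$ vanishes on $H=\ker f$.*

**Proof.** We may assume that $f$ lies in no $W_i$. The hypothesis passes to the smaller systems of Lemma 3.2.

Type 2 is immediate by induction. In types 1 and 3, $B$ vanishes on infinitely many hyperplanes $H\cap\ker\theta$ of $H$, and hence on $H$. In type 5 choose $K$ with $f\notin W_K$. The $W_k$, $k\in K$, remain independent on $H$, so induction and the gluing principle apply.

In a series system write $f=\sum\xi_iv_i$. Then $f\in W_I$ if and only if the $\xi_i$ with $i\notin I$ are all equal. In particular $|E|\ge3$. If $|E|\ge5$, choose three indices $K$ that avoid two different $\xi_i$, and argue as in type 5.

If $|E|=3$, the vectors $v$ with $v_1,v_2$ independent are dense in $H$. For such $v$, the elements of the three $W_i$ that vanish at $v$ span $v^\perp$, which contains $f$. Hence $B(v)=0$.

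Let $|E|=4$. No three of the $\xi_i$ are equal, so we can number them with $\xi_i\ne\xi_j$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. Write $\overline W_i$ for the restriction of $W_i$ to $H$. For these $i,j$ we have $\overline W_i\cap\overline W_j=0$. By induction, $B|_H$ vanishes on the annihilator of each, so it lies in the product $\overline W_i\,\overline W_j$. If it is nonzero, its rank is two or four.

Rank four would make the four sums $\overline W_i+\overline W_j$ equal, although $\dim H=5$. In rank two, $B|_H=\phi\chi$ with $\phi\in\overline W_1\cap\overline W_2$ and $\chi\in\overline W_3\cap\overline W_4$. This forces $\xi_1=\xi_2$ and $\xi_3=\xi_4$. In suitable coordinates $f=a_1+a_2$, and $B|_H$ is a nonzero multiple of $a_1a_3$. But
$$f=(a_1+b_1)+(a_2+b_2)+b_3+b_4,$$
and all four terms vanish at $((1,-1),(-1,1),(1,0),(-1,0))$, where $a_1a_3=1$. This contradicts the hypothesis. □

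Call a linear map $S$ from $Y$ to the quadratic forms on $T$ *admissible* if $S(q)$ vanishes on $\bigcap_i\ker q_i$ for every $q$.

**Theorem 3.1.** *For every admissible $S$ on a tight system there are $\ell_i\in T^*$ such that*
$$S(q)=\sum_i\ell_i\,q_i\qquad\text{for all }q\in Y.\tag{3.2}$$
*They are unique up to the addition of a common linear form.*

**Proof.** For uniqueness let $S=0$, and apply Lemma 3.1 with $\phi=\ell_k-\ell_j$. On $C_q^\perp$ we get $\phi\,q_k=0$. Restriction to $C_q^\perp$ is injective on $W_k+\mathbb R\phi$, so $\phi=0$.

For existence, first note that $S$ induces an admissible map on the restriction to $C^\perp$ whenever $C$ is spanned by elements of the $W_i$. Indeed, every restricted relation lifts to a relation, and $S(q)$ vanishes on $C^\perp$ if all the $q_i$ do.

*Adding one index.* Suppose that $E-k$ is a tight system, that $\dim W_k\le2$, and that (3.2) holds for the relations with $q_k=0$. After subtraction, $S(q)=B(q_k)$ with $B$ linear on $W_k$. By Lemma 3.3, $B(f)$ is divisible by $f$ for every $f\ne0$. If $\dim W_k=1$, this gives $\ell_k$.

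If $f_1,f_2$ is a basis of $W_k$, write $B(f_\nu)=m_\nu f_\nu$. Then $m_1-m_2$ is a multiple of $f_1+sf_2$ for every $s\ne0$. So $m_1=m_2$, and this form is $\ell_k$. This settles type 2.

*Types 1 and 3.* Choose a plane $W'\subset W_k$ that contains a generic element, and put $Z=(W')^\perp$. For all but finitely many directions $\theta\in W'$, induction gives a solution $(\ell_i^\theta)_{i\in E}$ of (3.2) on $\ker\theta$. In type 3 the preceding step is used to add the index $k$. Normalize $\ell_k^\theta=0$, and fix $j\ne k$.

Let $q$ be a relation with $q_k\ne0$ and $C_q\cap W_k=0$, where $C_q$ is as in Lemma 3.1. On $\Lambda_q=C_q^\perp$ we have $q_j=-q_k\ne0$, and the other $q_i$ vanish. By admissibility, $S(q)=\ell^q q_j$ on $\Lambda_q$ for a linear form $\ell^q$. Consequently
$$\ell_j^\theta=\ell^q\quad\text{on }\Lambda_q\cap\ker\theta,\tag{3.3}$$
unless $\theta$ is proportional to $q_k$.

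The subspaces $\Lambda_q\cap Z$ span $Z$. To see this, let $\phi$ vanish on all of them, and take $q$ from Lemma 3.1. Then $\phi\in C_q+W'$, which forces $\phi\in W'$.

Finitely many of these subspaces suffice to span $Z$. After discarding finitely many directions, (3.3) therefore shows that $\ell_j^\theta|_Z$ is independent of $\theta$. Fix one of the chosen relations $q$. Since $T=Z+\Lambda_q$, there is a form $\ell_j$ equal to this common restriction on $Z$ and to $\ell^q$ on $\Lambda_q$. It equals $\ell_j^\theta$ on $\ker\theta=Z+(\Lambda_q\cap\ker\theta)$.

Do this for each $j$, and put $\ell_k=0$. Then (3.2) holds on infinitely many hyperplanes, and hence on $T$.

*Type 5.* Fix $K$ and an index $o\notin K$. For each $k\in K$ solve (3.2) on $W_k^\perp$ with $\ell_o=0$. The double restrictions are tight, so by uniqueness the solutions agree on them. The gluing principle extends these solutions to forms $\ell_i$ on $T$, and then shows that (3.2) holds on $T$.

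*Type 4.* Write $v=(a,b)$, where the coordinates of $a$ and of $b$ sum to zero. Let $S_1,S_2$ be the values of $S$ at the relations $(a_i)$ and $(b_i)$. Admissibility says that $S_1(0,b)=0$ and $S_2(a,sa)=sS_1(a,sa)$ for all $s$. Comparing powers of $s$ gives bilinear forms $B_1,B_2$ with
$$S_1=B_1(a,a)+B_2(a,b),\qquad S_2=B_1(b,a)+B_2(b,b).$$
Take $\ell_i(v)$ to be the coefficients of the linear form $z\mapsto B_1(z,a)+B_2(z,b)$. □

## 4. Linear-fractional structure of the inner maps

Let $M$ be a connected manifold with a torsion-free connection $\nabla$. Suppose that $F'$ is injective and that, for some smooth one-forms $\ell_i$,
$$\nabla^2F_i(u,v)=\ell_i(u)F_i'v+\ell_i(v)F_i'u,\qquad i\in E.\tag{4.1}$$
Put $P_i(u,v)=(\nabla_u\ell_i)(v)-\ell_i(u)\ell_i(v)$. We record four consequences of (4.1).

(a) Along any curve, $\xi F_i'$ satisfies a homogeneous linear differential equation. If it vanishes at one point, then $\xi F_i$ is constant.

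(b) A submanifold defined by equations $\xi F_i=\text{const}$ with independent differentials is totally geodesic. The connection, the equations (4.1) and the forms $P_i$ all restrict to it.

(c) We may add a common one-form $\phi$ to the $\ell_i$, replacing $\nabla_uv$ by $\nabla_uv-\phi(u)v-\phi(v)u$. This leaves each $P_i-P_j$ unchanged.

(d) Put $\sigma_i(u,v)=2P_i(u,v)-P_i(v,u)$, which determines $P_i$. For every relation $q$ at a point,
$$\sum_i\sigma_i(u,v)\,q_i(v)=\sum_i\sigma_i(v,v)\,q_i(u).\tag{4.2}$$

To verify (d), differentiate (4.1). Up to a term symmetric in $u,v,w$, we find that $\nabla^3F_i(u,v,w)$ equals $P_i(u,v)F_i'w+P_i(u,w)F_i'v$. If $q_i=\xi_iF_i'$, then $h=\sum\xi_iF_i$ has a critical point. The Ricci identity gives $\nabla^3h(u,v,v)=\nabla^3h(v,u,v)$ there, which is (4.2).

**Lemma 4.1.** *Assume* (4.1), *and suppose that the row spaces of the $F_i'$ form a tight system near $a$. Then the $P_i$ coincide near $a$ if and only if $F$ is fractional near $a$ with $\psi$ a chart. In that case one can take $t_1=1$.*

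**Proof.** Suppose that the $P_i$ coincide. By (c) we may take $\ell_1=0$, and then every $P_i$ is zero. Thus $\nabla\ell_i$ is symmetric, so locally $\ell_i=-d\log t_i$ with $t_i>0$ and $t_1=1$. Direct differentiation gives
$$\nabla^2t_i=0,\qquad\nabla^2(t_iF_i)=0.$$
The differentials of these functions are parallel and span the cotangent space. Choose a chart $\psi$ from among the functions. All the others are then affine in $\psi$.

Conversely, a fractional family satisfies (4.1) for the flat connection of $\psi$, with $\ell_i=-d\log t_i$ and $P_i=0$. By the uniqueness in Theorem 3.1, any two solutions of (4.1) differ as in (c). □

**Lemma 4.2.** *Assume* (4.1). *At every point $a$ where the system is tight, the $P_i$ coincide.*

**Proof.** We use induction, Lemma 3.2 and (b). Equation (4.2) is unchanged if a common bilinear form is subtracted from the $\sigma_i$.

First observe that if $\sigma_i=0$ for all $i\ne k$ and $\dim W_k=2$, then $\sigma_k=0$. In fact $q_k$ ranges over $W_k$, so (4.2) gives $\sigma_k(u,v)F_k'v=\sigma_k(v,v)F_k'u$. The vectors $F_k'u$ and $F_k'v$ are independent for a dense set of pairs. This observation settles type 2 and the series system with two members.

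*Type 1.* Each $\sigma_i-\sigma_j$ vanishes on $\ker\theta$ for generic $\theta\in W_k$, and so for all nonzero $\theta\in W_k$. Any two vectors lie in one of these kernels.

*Type 3.* The same reasoning shows that, after subtraction, $\sigma_i=\beta_i\,\theta_1\wedge\theta_2$ for $i\ne k$, where $\theta_1,\theta_2$ is a basis of $W_k$. By (4.2), $\sum\beta_iq_i=0$ for every relation with $q_k=0$. So the space of these relations is invariant under multiplication by $(\beta_i)$. If the $\beta_i$ were not all equal, one of their level sets would give a split of $E-k$ with overlap zero. Hence they are equal, and the first observation applies.

*Type 5.* Induction and the gluing principle give $\sigma_i=\sigma_j$ for $i,j\notin K$. Varying $K$ completes the argument. Series systems with at least five members are handled in the same way.

*The series system with four members.* Take $v_1,v_2,v_3$ as coordinates, and normalize $\sigma_4=0$. For $\{i,j,k\}=\{1,2,3\}$, induction shows that $\sigma_i$ vanishes on $v_j=0$ and on $v_k=0$. Thus
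$$\sigma_i(u,v)=b_{jk}(u_j,v_k)+b_{kj}(u_k,v_j)$$
for bilinear forms $b_{jk}$ on $\mathbb R^2$. The three forms $\sigma_i$ also agree on $v_1+v_2+v_3=0$. Comparing coefficients gives
$$b_{12}=b_{23}=b_{31}=-b_{21}=-b_{32}=-b_{13}=:b.$$
Take $u=(y,0,0)$ and $v=(0,y,z)$ in (4.2), with $y,z$ independent. The coefficient of $y$ gives $b(z,y)=2b(y,z)$. Hence $b=0$.

*The series system with three members.* Here (4.2) alone is not enough, and we construct the fractional form directly. By (a), each $F_i$ takes values in an affine plane. Any two of the $F_i$ are local coordinates. We work on a product of discs in the coordinates $(F_1,F_3)$, and write $\widehat F_i=(F_i,1)$.

Apply the case of two members and Lemma 4.1 on each surface $F_3=y$. This gives invertible $3\times3$ matrices $G(y)$, which we may take continuous in $y$, such that $\widehat F_2$ is proportional to $G(y)\widehat F_1$. Likewise, for fixed $F_1$, the map $F_3\mapsto F_2$ is projective.

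Let $y\ne y'$, and let $x$ be any point with $F_3(x)=y$. Choose a nonzero relation $(\xi_iF_i'(x))$ with $\xi_3(y'-y)=0$. Let $L_i$ be the line through $F_i(x)$ with direction $\ker\xi_i$. The surface $\{F_1\in L_1,\ F_3\in L_3\}$ is connected, and $\xi_2F_2'$ vanishes on its tangent plane at $x$. By (a) and (b), $F_2$ maps this surface into $L_2$. So both $G(y)$ and $G(y')$ carry $L_1$ to $L_2$.

Thus $G(y)^{-1}G(y')$ has an invariant line through every point of a disc. Its transpose then has an eigenspace of dimension at least two. Therefore
$$\operatorname{rank}\big(G(y')-\lambda G(y)\big)\le1$$
for some nonzero $\lambda=\lambda(y,y')$. This number is unique and locally bounded. The rank condition is closed, so $\lambda$ is continuous, with $\lambda(y,y)=1$.

Change homogeneous coordinates in the second plane, and rescale, so that $G(y)=I+R(y)$ with $R(y_0)=0$ and $\operatorname{rank}R(y)\le1$. Here $y_0=F_3(a)$. Then
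$$(\lambda-1)I=R(y')-\lambda R(y)-\big(G(y')-\lambda G(y)\big).$$
If three $3\times3$ matrices of rank at most one have sum $cI$ with $c\ne0$, then each has trace $c$. So $\lambda$ equals either $1$ or $1+\operatorname{tr}R(y')$. By continuity in $y$, it equals $1$.

All differences of the matrices $R(y)$ therefore have rank at most one, and the nonzero $R(y)$ have a common range or a common kernel. A common range would confine $F_2$ to a line when $F_1$ is fixed, which is impossible. Hence $R(y)=c(y)\eta$ for a fixed row vector $\eta$, with $c(y_0)=0$. Since $F_2$ varies with $y$, we have $\eta\widehat F_1\ne0$, and
$$\widehat F_2\ \text{ is proportional to }\ \frac{\widehat F_1}{\eta\widehat F_1}+c(F_3).\tag{4.3}$$

The image under $c$ of a short segment near $y_0$ lies in a plane through each of the points $-\widehat F_1/\eta\widehat F_1$. These points fill an open part of the plane $\eta z=-1$, which $c$ avoids near $y_0$. So the image lies in a line. Taking the segments through $y_0$, we see that $c$ maps into the plane $\operatorname{range}c'(y_0)$.

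For fixed $F_1$, (4.3) is a projective local diffeomorphism in $F_3$. Hence $c$ is itself a projective local diffeomorphism into that plane. All three maps are now linear-fractional in the chart $\big(\widehat F_1/\eta\widehat F_1,\ c(F_3)\big)$, and Lemma 4.1 finishes the proof. □

We return to families on an open subset of a Banach space.

**Theorem 4.1** (global form). *Let $\Omega$ be open and convex, and let $p\ge2$. Suppose that $F'$ has constant rank and that every split has overlap at least two at every point. Then each of* (NC), (KT) *and* (LG) *holds if and only if $F$ is fractional on $\Omega$.*

*In that case fix $a\in\Omega$, and let $A_i$ be the map induced by $F_i'(a)$ on $T=X/\ker F'(a)$. There is a submersion $\psi:\Omega\to T$ such that*
$$F_i(x)=F_i(a)+\frac{A_i\psi(x)}{1-\ell_i(\psi(x))},\tag{4.4}$$
*with positive denominators. The forms $\ell_i\in T^*$ are the unique solution, with $\ell_1=0$, of the linear equations*
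$$\sum_i\xi_iF_i''(a)[v,v]=2\sum_i\ell_i(v)\,\xi_iA_iv\qquad\Big(v\in X,\ \sum_i\xi_iA_i=0\Big).\tag{4.5}$$

**Proof.** By Theorem 2.1 and Lemma 2.1, it suffices to assume (KT) or (LG) and to derive (4.4).

Pass locally to the reduced family, and consider any point. By Lemma 2.2, $\xi_iF_i''=0$ whenever $\xi_iF_i'=0$. So the formula $S\big((\xi_iF_i')_i\big)=\sum\xi_iF_i''$ defines a linear map on the relations. The same lemma shows that it is admissible.

Theorem 3.1 gives forms $\ell_i$, with $\ell_1=0$, such that every relation annihilates the tuple $\big(F_i''[v,v]-2\ell_i(v)F_i'v\big)_i$. This tuple therefore lies in the range of $F'$, that is,
$$F_i''[v,v]=F_i'\,\Gamma(v,v)+2\ell_i(v)F_i'v,\qquad i\in E,$$
for a quadratic map $\Gamma$. This linear system for $(\Gamma,\ell_2,\dots,\ell_p)$ has smooth coefficients and a unique solution at each point, so the solution is smooth. The connection with Christoffel symbols $\Gamma$ satisfies (4.1). By Lemmas 4.2 and 4.1, $F$ is locally fractional with $t_1=1$.

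Differentiating (1.1) twice shows that the forms $-d\log(t_i\circ\psi)$ solve (4.5) at each point. By uniqueness they agree wherever two local representations overlap. Since $\Omega$ is convex, they are the negative logarithmic differentials of positive functions $\tau_i$ on $\Omega$, with $\tau_1=1$.

Put $d=\operatorname{rank}F'$. The map $(\tau_i,\tau_iF_i)_{i\in E}$ is locally a submersion into an affine subspace of dimension $d$. This subspace is locally constant, and hence constant. Taking the map as $\psi$ gives (1.1) on all of $\Omega$.

Finally, translate so that $\psi(a)=0$, identify the target with $T$ by means of $\psi'(a)$, and scale so that $t_i(0)=1$. This gives (4.4). □

**Theorem 4.2** (dichotomy).

(i) *Let $a$ be a regular point of a smooth family $F$, and suppose that no split has overlap exactly one at $a$. Then each of* (NC), (KT) *and* (LG) *holds on some neighbourhood of $a$ if and only if $F$ is fractional on some neighbourhood of $a$.*

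(ii) *Let $A_i:X\to\mathbb R^{n_i}$ be continuous linear maps for which some split has overlap one. There is an analytic family on $X$, regular everywhere and with $F_i'(0)=A_i$, that satisfies* (NC), (KT) *and* (LG) *but is not fractional on any nonempty open set.*

**Proof.** (i) Only necessity needs proof. Partition $E$ into as many classes $E_\nu$ as possible with independent spaces $W_{E_\nu}$. A split $(I,E_\nu\setminus I)$ of a class has the same overlap as $(I,E\setminus I)$. This overlap is not one by hypothesis, and not zero by maximality.

Hence Theorem 4.1 applies, on a ball about $a$, to every class with at least two members. For a class with one member, apply Lemma 2.2 to its reduced map. The local image has zero second fundamental form, so the map is a submersion into an affine subspace.

The submersions of the different classes have the independent row spaces $W_{E_\nu}$ at $a$. Together they form one submersion, which gives (1.1).

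(ii) Let $W_I\cap W_J=\mathbb Rs$, choose $e\in X$ with $s(e)=1$, and put $h(t)=\exp(t)-1$. Define
$$\Phi(x)=x+\big(h(s(x))-s(x)\big)e,\qquad F_i=A_i\ \ (i\in I),\qquad F_j=A_j\circ\Phi\ \ (j\in J).$$
Then $F_i'(0)=A_i$ for all $i$, and $s\circ\Phi=h\circ s$. The transpose of $\Phi'(x)$ is invertible and preserves both $W_J$ and $\mathbb Rs$. It follows that every subfamily has constant rank.

Given $x$ and $a$, put
$$u(t)=a+t(x-a),\qquad w(t)=\Phi(a)+\rho(t)\big(\Phi(x)-\Phi(a)\big),$$
where $\rho$ is determined by $s(w)=h(s(u))$. If $s(x)=s(a)$, take $\rho(t)=t$. In both cases $\rho(0)=0<\rho'(0)$.

The curve $w-\Phi(u)$ lies in a finite dimensional subspace of $\ker s=W_I^\perp+W_J^\perp$. Decompose it linearly as $k_I+k_J$, with $k_I\in W_I^\perp$ and $k_J\in W_J^\perp$. For $\gamma=u+k_I$ we have $\Phi(\gamma)=w-k_J$. Thus $F_i(\gamma)=A_iu$ for $i\in I$, and $F_j(\gamma)=A_jw$ for $j\in J$. Lemma 2.1 gives the three properties.

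Both $s$ and $h\circ s$ are linear combinations of components of $F$. Under (1.1) they would be rational functions of $\psi$, and hence algebraically dependent. This is impossible for $h(t)=\exp(t)-1$. □

**Remark 4.1.** The proofs use (KT) and (LG) only through Lemma 2.2. So under the hypotheses of Theorem 4.1, a family that is not fractional already has a non-global local minimizer in a problem with one objective and affine outer functions.

**Example 4.1.** In Example 1.2 every split has overlap two. The relations coming from $x_2$ and $x_3$ in (4.5) give $\ell_1=\ell_2=\ell_3$. The relation coming from $x_1$ then gives $h''=0$.

In Example 1.3, suppose that there are at least three cameras, with derivatives of rank two and pairwise distinct kernels at a point. Every overlap is then at least two. Near that point, (LG) holds only for pinhole cameras, up to one common change of scene coordinates. For two such cameras the overlap is one, and other models exist.

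**Example 4.2.** Let $X=\mathbb R^d$ and $2\le n_i\le d$. Suppose that the Jacobians are in general position, meaning that $\dim W_I=\min\{d,\sum_{i\in I}n_i\}$ for all $I$. Then part (i) of Theorem 4.2 applies unless $\sum n_i=d+1$, in which case part (ii) applies.

## 5. Scalarization and applications

Under the hypotheses of Theorem 4.1, any one of the three properties makes every problem built on $F$ a fractional program with convex numerators and affine denominators. The parametric device of Dinkelbach [3] then gives an exact convex scalarization.

Let $D=\{z:t_i(z)>0\text{ for all }i\}$. For a feasible point $a$ of (P), define on $D$
$$\varphi_\nu(z)=t_{i_\nu}(z)\left[f_\nu\!\left(\frac{N_{i_\nu}(z)}{t_{i_\nu}(z)}\right)-f_\nu(F_{i_\nu}(a))\right],\qquad \chi_\kappa(z)=t_{j_\kappa}(z)\,g_\kappa\!\left(\frac{N_{j_\kappa}(z)}{t_{j_\kappa}(z)}\right).$$
These functions are convex, since they are perspectives of convex functions composed with affine maps.

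**Corollary 5.1.** *Assume the hypotheses of Theorem 4.1 and one of the three properties. A feasible point $a$ is efficient for* (P) *if and only if $\psi(a)$ solves the convex program*
$$\text{minimize}\ \sum_\nu\varphi_\nu(z)\quad\text{subject to}\quad z\in D,\quad \varphi_\nu(z)\le0,\quad\chi_\kappa(z)\le0\quad\text{for all }\nu,\kappa.$$

**Proof.** The objective is zero at $\psi(a)$. A point $x$ dominates $a$ exactly when $\psi(x)$ is feasible with negative objective. If some $z\in D$ is feasible with negative objective, then so are the points of the segment $(\psi(a),z]$. Those close to $\psi(a)$ lie in the open set $\psi(\Omega)$. □

By (4.4) and (4.5), the maps $N_i$ and $t_i$ in this program are computed from the value and the first two derivatives of $F$ at one point. The set $\psi(\Omega)$ need not be convex.

A nonconstant scalar inner function has overlap at most one with the rest of the family. It can nevertheless be classified when the other maps span its derivative. Recall that $h$ is *pseudolinear* [2] if $h(z')-h(z)$ is always a positive multiple of $h'(z)(z'-z)$.

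**Corollary 5.2.** *Let $F$ satisfy the hypotheses of Theorem 4.1. Let $h$ be a smooth real function whose derivative lies in the row space of $F'$ at every point. If the enlarged family satisfies* (KT), *then $h$ is locally a pseudolinear function of $\psi$.*

**Proof.** Locally $h$ factors through $\psi$, so we work on a ball in the variable $\psi$. If $h'$ vanishes somewhere, then (NC) makes $h$ constant.

Otherwise let $h'=\sum\xi_iF_i'$ at some point. Each $F_i$ is linear-fractional, so $\xi_iF_i''$ vanishes on $\ker\xi_iF_i'$. By Lemma 2.2, $h''$ vanishes on the intersection of these kernels. Lemma 3.3 now gives $h''[v,v]=\ell(v)\,h'v$ for a continuous one-form $\ell$. Along any segment, the derivative of $h$ therefore satisfies a homogeneous linear differential equation and has constant sign. □

Thus, in this setting, the composite pseudolinear functions of [8, Example 3.3] account locally for all scalar functions that can be added to the family.

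For complex data, the hypothesis on overlaps holds automatically.

**Corollary 5.3.** *Let $X$ be a complex Banach space, and let the $F_i$ be holomorphic maps into complex coordinate spaces. If* (KT) *or* (LG) *holds, then near every regular point $F$ is a submersion into an affine subspace.*

**Proof.** All real overlaps are even, so Theorem 4.2(i) applies. It suffices to show that $\ell_i=0$ in (4.4) for each class with at least two members.

Equation (4.5) holds for complex relations $\sum\zeta_iA_i=0$, by taking real and imaginary parts. Write $2\ell_i=\lambda_i+\overline{\lambda_i}$ with $\lambda_i$ complex linear. Adding the equations for $v$ and $\sqrt{-1}\,v$ gives $\sum\overline{\lambda_i(v)}\,\zeta_iA_iv=0$.

By polarization, multiplication by $(\overline{\lambda_i(w)})_i$ preserves the complex relations for every $w$. The class has no split of overlap zero, so the $\lambda_i(w)$ are all equal. One of the forms is normalized to zero, and hence all of them vanish. □

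We end with the limits of these results. The inner maps are assumed smooth on an open set, which is stronger than the Gâteaux differentiability used in [8]. The local classification concerns regular points. Apart from Corollary 5.2, families with a split of overlap one are not classified, although Theorem 4.2(ii) shows that the fractional description cannot extend to them.
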